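\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumptions}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LC}{\mathfrak{C}}
\newcommand{\hphi}{\widehat{\varphi}_n}
\newcommand{\hJ}{\widehat{J}_n}
\newcommand{\hN}{\widehat{N}_n}

\begin{document}

\title{\bfseries An Elementary Proof of the Rates in\\ Low Frequency L\'evy Copula Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bivariate L\'evy process with positive jumps, observed at the times $1,\ldots,n$. Palmes \cite{Pal} constructed an estimator of its L\'evy copula and bounded the locally uniform error by $(\log\log n)^9/\sqrt{\log n}$ in probability. We give a short proof of this theorem from Markov's inequality, Plancherel's identity and the intermediate value theorem. It needs no empirical process theory and no rate for the inverse marginal tails. For the same estimator it gives the bound
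$$\frac{(\log\log n)^2}{\sqrt{\log n}},$$
and the differentiability assumptions on the margins can be dropped.

The argument also covers the copula of the jump distribution of a compound Poisson process. There the bound $(\log n)^{10}/\sqrt n$ of \cite{Pal} becomes $(\log n)^2/\sqrt n$.
\end{abstract}

\noindent{\bf Keywords:} L\'evy copula, L\'evy measure, low frequency observations, empirical characteristic function

\medskip
\noindent{\bf MSC 2020 Classification:} 60G51, 62G20, 62H12

\section{Introduction}
This paper concerns the problem of recovering, from discrete data, how the jumps in the two coordinates of a L\'evy process depend on each other. Throughout, $X$ is an $\R^2$-valued L\'evy process with triplet $(\Sigma,\nu,\alpha)$, and the data are $X_1,\ldots,X_n$. The time step stays fixed as $n\to\infty$. Both a Brownian part and infinite jump activity are allowed.

\subsection{The L\'evy copula}
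Suppose that $\nu$ is concentrated on $[0,\infty)^2$. Its tail integral and marginal tail integrals are
$$U(x)=\nu([x_1,\infty)\times[x_2,\infty)),\qquad U_1(s)=U(s,0),\qquad U_2(s)=U(0,s).$$
The L\'evy copula $\LC$ of Kallsen and Tankov \cite{KalTan} links them through
\begin{equation}\label{copula}
\LC(U_1(x_1),U_2(x_2))=U(x_1,x_2),\qquad x_1,x_2>0.
\end{equation}
For high frequency data, inference on this dependence structure was developed by B\"ucher and Vetter \cite{BucVet}. For low frequency data, Palmes \cite{Pal} built an estimator $\widehat{\LC}_n$ on the one dimensional methods of Neumann and Rei{\ss} \cite{NeuRei} and Nickl and Rei{\ss} \cite{NicRei}. His main result, \cite[Theorem 3.14]{Pal}, is that
\begin{equation}\label{old}
\sup_{u\in[a,b]^2}|\widehat{\LC}_n(u)-\LC(u)|=O_P\left(\frac{(\log\log n)^9}{\sqrt{\log n}}\right),\qquad 0<a<b<\infty,
\end{equation}
under hypotheses recalled in Section \ref{assumSec}. We know of no other proof of \eqref{old}. The closest later work we know is that of Steffen \cite{Ste} on multivariate L\'evy densities. Like \cite{Pal}, it uses a weighted supremum bound for the empirical characteristic function and its derivatives over the whole frequency space.

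Our aim is to prove \eqref{old} by elementary means, keeping the estimator and its tuning parameters.

\subsection{Organization of the paper}
\textit{Section \ref{preSec}} contains the probabilistic input. It consists of two moment bounds at a fixed frequency and a lemma which keeps the empirical characteristic function away from zero. These replace the bracketing entropy argument behind \cite[Theorem 2.5]{Pal}. Integrating pointwise moment bounds over frequencies is a familiar device; see Comte and Genon-Catalot \cite{ComGen}, or the treatment of the linear error term in \cite{Ste}. Here it handles the entire stochastic error.

In \textit{Section \ref{mainSec}} we first bound the error in $U$. The use of Plancherel's identity and the computation of the bias follow \cite{Pal}. The term by term expansion of the stochastic error made there is replaced by the fact that a polynomial is Lipschitz on a ball. We then pass to the copula. The estimated margins are continuous, so they attain the prescribed levels exactly, and the error in $\LC$ is at most three times the error in $U$ away from the origin. This step is modelled on the usual reduction to uniform margins for empirical copulas, cf.\ Segers \cite{Seg}. It removes the perturbation analysis of inverse functions in \cite[Proposition 3.12, Corollary 3.13]{Pal}. The outcome is Theorem \ref{mainTh}, which contains \eqref{old} with the exponent $2$ in place of $9$.

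\textit{Section \ref{cppSec}} obtains the compound Poisson result \cite[Theorem 4.7]{Pal}, again with a smaller exponent, by inserting other tuning parameters into the same bounds.

The \textit{Appendix} proves the one Fourier estimate that we need. The classical identity $1/q=\int_0^\infty e^{-tq}\,dt$ reduces it to one variable. This avoids the two dimensional estimate \cite[Proposition A.2]{Pal}, for whose proof that paper refers to the thesis \cite{PalThesis}. No result of \cite{Pal} is used below.

\subsection{Notations}
\begin{center}
\begin{tabular}{ll}
$\mathfrak R=[0,\infty)^2\setminus\{0\}$ & Domain of $U$\\
$\Lambda=\nu(\R^2)$ & Jump intensity, possibly infinite\\
$\mu(dx)=(x_1^4+x_2^4)\,\nu(dx)$ & Weighted L\'evy measure\\
$\F\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx)$ & Fourier transform, likewise for functions\\
$\partial_k=\partial/\partial\xi_k$ & Partial derivative, $k=1,2$\\
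$\eta(x)=|x|^2\wedge|x|^4$ & Weight in space\\
$\rho(\xi)=(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$ & Weight in frequency
\end{tabular}
\end{center}
All vector norms are Euclidean. The sign $\lesssim$ hides a deterministic constant that depends only on the triplet and on the kernel $K$ introduced below. We write $Y_n=O_P(r_n)$ if $Y_n/r_n$ is bounded in probability. Statements involving $n$ are meant for all sufficiently large $n$.

\section{Some preliminary estimates}\label{preSec}
The increments $Z_t=X_t-X_{t-1}$ are i.i.d. Set
$$\varphi(\xi)=Ee^{i\langle\xi,Z_1\rangle},\qquad \hphi(\xi)=\frac1n\sum_{t=1}^n e^{i\langle\xi,Z_t\rangle}.$$
We use two textbook facts on L\'evy processes, cf.\ Sato \cite[Theorems 8.1 and 25.3]{Sat}. The first is the L\'evy--Khintchine formula $\varphi=e^\Psi$, where
\begin{equation}\label{LK}
\Psi(\xi)=-\tfrac12\langle\xi,\Sigma\xi\rangle+i\langle\xi,\alpha\rangle+\int\bigl(e^{i\langle\xi,x\rangle}-1-i\langle\xi,x\rangle\mathbf 1_{\{|x|\le1\}}\bigr)\,\nu(dx).
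\end{equation}
The second is that $\int|x|^8\,\nu(dx)<\infty$ implies $E|Z_1|^8<\infty$. We assume this moment condition from now on.

Collect the derivatives in the $\mathbb C^{10}$-valued functions
$$J=(\partial_k^l\varphi)_{k=1,2;\ 0\le l\le4},\qquad \hJ=(\partial_k^l\hphi)_{k=1,2;\ 0\le l\le4}.$$
Then $\hJ(\xi)$ is the average of the i.i.d.\ vectors $((iZ_{t,k})^le^{i\langle\xi,Z_t\rangle})_{k,l}$, which have mean $J(\xi)$. Their norms $W_t$ do not depend on $\xi$, and $EW_1^2<\infty$. For every $\xi$ we have
\begin{equation}\label{moments}
E|\hJ(\xi)-J(\xi)|\le\sqrt{EW_1^2/n},\qquad E|\hphi(\xi)-\varphi(\xi)|^4\le48/n^2.
\end{equation}
The first bound follows from the variance of an average. For the second, expand the fourth absolute moment of a sum of $n$ independent centred variables of modulus at most $2$. A term vanishes unless each of its indices occurs at least twice. This leaves at most $3n^2$ terms, each of modulus at most $16$.

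Let $h_n$ be bandwidths with $n^{-1/2}\le h_n\le1$, and put
$$B_n=[-1/h_n,1/h_n]^2,\qquad m_n=\min_{B_n}|\varphi|\in(0,1],\qquad M=EW_1+1.$$
Note that $|J|\le M$ everywhere.

\begin{lem}\label{goodLem}
The event
$$G_n=\Bigl\{\sup_{\R^2}|\hJ|\le M,\quad \max_{B_n}|\hphi-\varphi|<\frac{m_n}2\Bigr\}$$
satisfies $P(G_n^c)\lesssim m_n^{-6}/n$.
\end{lem}
\begin{proof}
Since $|\hJ|\le\frac1n\sum_tW_t$, Chebyshev's inequality shows that the first condition fails with probability at most $EW_1^2/n$. Suppose that the first condition holds and the second fails at $\xi_0\in B_n$. The gradient of $\hphi-\varphi$ consists of entries of $\hJ-J$, so this function is $2M$-Lipschitz. Its modulus is therefore at least $m_n/4$ on the disc of radius $m_n/(8M)$ around $\xi_0$. This disc lies in $2B_n$, whence
$$\int_{2B_n}|\hphi-\varphi|^4\,d\xi\gtrsim m_n^6.$$
By \eqref{moments}, the integral has expectation $\lesssim h_n^{-2}n^{-2}\le1/n$. Markov's inequality finishes the proof.
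\end{proof}

\section{Nonparametric estimation of the L\'evy copula}\label{mainSec}

\subsection{The assumptions}\label{assumSec}
The following conditions are in force for the rest of the paper.

\begin{assum}\label{assum}
The kernel $K\in L^1(\R^2)$ is real with $\int K=1$, and $\F K$ is Lipschitz continuous with support in $[-1,1]^2$. The L\'evy measure $\nu\neq0$ satisfies
\begin{itemize}
\item[(i)] $\nu(\R^2\setminus[0,\infty)^2)=0$,
\item[(ii)] $\int|x|^8\,\nu(dx)<\infty$,
\item[(iii)] $|\F\mu|\lesssim\rho$ on $\R^2$.
\end{itemize}
\end{assum}

\begin{rem}\label{assumRem}
The hypotheses of \eqref{old}, namely \cite[Assumptions 3.1 and 3.3]{Pal}, consist of these conditions and the following further ones. The kernel is nonnegative and square integrable, $\nu$ has a moment of some order above $8$, and each $U_k$ is a $\mathcal C^1$-bijection of $(0,\infty)$ with certain bounds on $U_k'$. In particular, $\Lambda=\infty$ there.
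\end{rem}

By (iii) we have $\F\mu\in L^2$, so $\mu$ has a Lebesgue density in $L^2$ by Plancherel's theorem. Thus $\nu$ is absolutely continuous. Each $U_k$ is therefore continuous and nonincreasing on $(0,\infty)$, with limit $\Lambda$ at zero and limit $0$ at infinity. Moreover,
\begin{equation}\label{strips}
|U(x)-U(y)|\le|U_1(x_1)-U_1(y_1)|+|U_2(x_2)-U_2(y_2)|,\qquad x,y\in(0,\infty)^2.
\end{equation}
Indeed, the quadrants with corners $x$ and $y$ differ only within a vertical and a horizontal strip, whose $\nu$-measures are the two terms on the right. Hence \eqref{copula} defines $\LC$ unambiguously on $(0,\Lambda)^2$, and \eqref{strips} is its well-known Lipschitz property \cite[Lemma 3.2]{KalTan}.

\subsection{Estimating the tail integral}
We recall the estimator of \cite{Pal}. Wherever a $\mathcal C^4$-function $\psi$ does not vanish, let
$$Q[\psi]=\sum_{k=1}^2\partial_k^3\Bigl(\frac{\partial_k\psi}{\psi}\Bigr).$$
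Differentiating \eqref{LK} gives $Q[\varphi]=\partial_1^4\Psi+\partial_2^4\Psi=\F\mu$. Also,
$$U(x)=\int g_x\,d\mu,\qquad g_x(z)=\frac{\mathbf 1_{\{z_1\ge x_1,\,z_2\ge x_2\}}}{z_1^4+z_2^4},\qquad x\in\mathfrak R,$$
and $g_x\in L^1\cap L^2$. On the event $A_n=\{|\hphi|>|\varphi|/2\text{ on }B_n\}$ define
$$\widehat f_n=\F^{-1}\bigl(Q[\hphi]\,\F K(h_n\,\cdot)\bigr),\qquad \hN(x)=\int g_x(z)\widehat f_n(z)\,dz,$$
where the product is read as zero outside $B_n$. Off $A_n$, set $\hN=0$.

The function under $\F^{-1}$ is continuous with compact support, and replacing $\xi$ by $-\xi$ conjugates it. So $\widehat f_n$ is real, bounded and square integrable. By dominated convergence, $\hN$ is a real continuous function on $\mathfrak R$ which tends to zero at infinity. We measure its error by
$$\epsilon_n=\sup_{x\in\mathfrak R}\eta(x)\,|\hN(x)-U(x)|.$$
The next lemma takes care of the supremum over $x$. It is proved in the Appendix.

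\begin{lem}\label{fourierLem}
We have $\eta(x)|\F g_x(\xi)|\lesssim\rho(\xi)$ for all $x\in\mathfrak R$ and $\xi\in\R^2$.
\end{lem}

\begin{theorem}\label{tailTh}
Let $n^{-1/2}\le h_n\le1$ and $L_n=\log(1+1/h_n)$. If
$$r_n=h_nL_n+\frac{L_n^2}{m_n^8\sqrt n}$$
tends to zero, then $\epsilon_n=O_P(r_n)$.
\end{theorem}
\begin{proof}
By Lemma \ref{goodLem}, $P(G_n^c)\lesssim r_n\to0$, so we may work on $G_n$. There we have $|\hphi|>|\varphi|/2\ge m_n/2$ on $B_n$, and in particular $G_n\subseteq A_n$. Plancherel's identity gives
$$\hN(x)-U(x)=\frac1{4\pi^2}\int\overline{\F g_x(\xi)}\,\bigl(Q[\hphi](\xi)\F K(h_n\xi)-\F\mu(\xi)\bigr)\,d\xi.$$
Since $Q[\varphi]=\F\mu$ and $\F K$ is bounded, Lemma \ref{fourierLem} and (iii) yield
\begin{equation}\label{split}
\epsilon_n\lesssim\int_{\R^2}\rho(\xi)^2\,|1-\F K(h_n\xi)|\,d\xi+\int_{B_n}\rho\,\bigl|Q[\hphi]-Q[\varphi]\bigr|\,d\xi.
\end{equation}

\medskip
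{\sc step 1.} The bias. As $\F K$ is bounded and Lipschitz with $\F K(0)=1$, we have $|1-\F K(h_n\xi)|\lesssim\sum_k(1\wedge h_n|\xi_k|)$. By Fubini's theorem and an integration by parts, the first integral in \eqref{split} is at most a constant times
$$\int_0^\infty\frac{1\wedge h_ns}{(1+s)^2}\,ds=\int_0^{1/h_n}\frac{h_n}{1+s}\,ds=h_nL_n.$$

\medskip
{\sc step 2.} The stochastic error. By the quotient rule there is a fixed polynomial $p$ with $Q[\varphi]=p(J)/\varphi^4$ and $Q[\hphi]=p(\hJ)/\hphi^4$. On $G_n$, both $J$ and $\hJ$ stay in the ball of radius $M$, where $p$ is bounded and Lipschitz. Recall that $\varphi$ and $\hphi$ are entries of $J$ and $\hJ$ and have modulus at most $1$. Hence, on $B_n$,
$$\bigl|Q[\hphi]-Q[\varphi]\bigr|=\frac{\bigl|(p(\hJ)-p(J))\varphi^4+p(J)(\varphi^4-\hphi^4)\bigr|}{|\varphi\,\hphi|^4}\lesssim m_n^{-8}\,|\hJ-J|.$$
We have $\int_{B_n}\rho\,d\xi=4L_n^2$. By \eqref{moments}, the second integral in \eqref{split}, restricted to $G_n$, therefore has expectation $\lesssim m_n^{-8}L_n^2/\sqrt n$. The claim follows from Markov's inequality.
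\end{proof}

\subsection{The inversion}
Let $\widehat U_{1,n}=\hN(\cdot,0)$ and $\widehat U_{2,n}=\hN(0,\cdot)$. Given an offset $\delta_n>0$, define for $u_1,u_2>0$
$$\widehat U_{k,n}^{-1}(u_k)=\inf\{s\ge\delta_n:\widehat U_{k,n}(s)\le u_k\},\qquad \widehat{\LC}_n(u)=\hN\bigl(\widehat U_{1,n}^{-1}(u_1),\widehat U_{2,n}^{-1}(u_2)\bigr).$$
The infimum is finite because $\widehat U_{k,n}$ tends to zero. In \cite{Pal}, $\widehat U_{k,n}$ is first replaced by the running minimum of its positive part, starting at $\delta_n$. This does not change the first time at which a continuous function is at most $u_k$, so $\widehat{\LC}_n$ is exactly the estimator in \eqref{old}. Since $\hN$ is continuous and $\widehat U_{k,n}^{-1}$ is right continuous, all suprema below are measurable.

The following statement is deterministic.

\begin{prop}\label{invProp}
Fix $0<b<\Lambda$ and choose $c\in(0,1]$ with $\kappa=\min_kU_k(c)-b>0$. Whenever $\delta_n\le c$ and $\epsilon_n<\kappa\delta_n^4$, we have for all $u\in(0,b]^2$
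$$\widehat U_{k,n}\bigl(\widehat U_{k,n}^{-1}(u_k)\bigr)=u_k\quad(k=1,2),\qquad |\widehat{\LC}_n(u)-\LC(u)|\le3c^{-4}\epsilon_n.$$
\end{prop}
\begin{proof}
Put $y_k=\widehat U_{k,n}^{-1}(u_k)$. On $[\delta_n,c]$ we have $\widehat U_{k,n}\ge U_k(c)-\delta_n^{-4}\epsilon_n>b$. By continuity, $y_k>c$ and $\widehat U_{k,n}(y_k)=u_k$. Now choose $x_k$ with $U_k(x_k)=u_k$. Then $\LC(u)=U(x)$, and \eqref{strips} gives
$$|\widehat{\LC}_n(u)-\LC(u)|\le|\hN(y)-U(y)|+\sum_{k=1}^2|U_k(y_k)-\widehat U_{k,n}(y_k)|.$$
Each of the three terms is a value of $|\hN-U|$ at a point of norm at least $c$, and so is at most $c^{-4}\epsilon_n$.
\end{proof}

We can now prove the main result. By Remark \ref{assumRem}, it implies \eqref{old}.

\begin{theorem}\label{mainTh}
Let Assumptions \ref{assum} hold and take, as in \cite{Pal},
$$h_n=\frac{\log\log n}{\sqrt{\log n}},\qquad \delta_n=\frac1{\log\log n}.$$
Then, for every $0<b<\Lambda$,
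$$\sup_{u\in(0,b]^2}|\widehat{\LC}_n(u)-\LC(u)|=O_P\left(\frac{(\log\log n)^2}{\sqrt{\log n}}\right),\qquad n\to\infty.$$
\end{theorem}
\begin{proof}
From \eqref{LK} and $\int|x|^2\,\nu(dx)<\infty$ we get
\begin{equation}\label{modulus}
-\log|\varphi(\xi)|=\tfrac12\langle\xi,\Sigma\xi\rangle+\int(1-\cos\langle\xi,x\rangle)\,\nu(dx)\lesssim|\xi|^2.
\end{equation}
Thus $-\log m_n\lesssim h_n^{-2}=o(\log n)$, that is, $m_n=n^{-o(1)}$. Since $L_n\lesssim\log\log n$, Theorem \ref{tailTh} gives $\epsilon_n=O_P((\log\log n)^2/\sqrt{\log n})$. In particular $\epsilon_n/\delta_n^4\to0$ in probability. So Proposition \ref{invProp} applies with probability tending to one and yields the claim.
\end{proof}

\begin{rem}
The event $A_n$ involves the unknown $\varphi$. It may be replaced by the observable event that $\hphi$ has no zero in $B_n$. The two estimators agree on $G_n$, so the rates are the same, here and in the next section.
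\end{rem}

\section{The compound Poisson case}\label{cppSec}
Now let $\Sigma=0$ and $\Lambda<\infty$, where $\Lambda$ is known, as in \cite{Pal}. The object of interest is the ordinary copula $C$ of the jump distribution $\nu/\Lambda$. For $v\in(0,1)^2$ put $u_k=\Lambda(1-v_k)$ and $y_k=\widehat U_{k,n}^{-1}(u_k)$. Inclusion and exclusion give
$$C(v)=1+\Lambda^{-1}\bigl(\LC(u)-u_1-u_2\bigr),$$
and the estimator of \cite[Definition 4.6]{Pal} is
$$\widehat C_n(v)=1+\Lambda^{-1}\bigl(\widehat{\LC}_n(u)-\widehat U_{1,n}(y_1)-\widehat U_{2,n}(y_2)\bigr).$$
The hypotheses of \cite[Theorem 4.7]{Pal} imply Assumptions \ref{assum}, so that theorem is contained in the next one.

\begin{theorem}\label{cppTh}
Let Assumptions \ref{assum} hold with $\Sigma=0$ and $\Lambda<\infty$. Take $h_n=n^{-1/2}$ and $\delta_n=1/\log n$, as in \cite{Pal}. Then, for every $0<a<1$,
$$\sup_{v\in[a,1)^2}|\widehat C_n(v)-C(v)|=O_P\left(\frac{(\log n)^2}{\sqrt n}\right),\qquad n\to\infty.$$
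\end{theorem}
\begin{proof}
The identity in \eqref{modulus} now gives $m_n\ge e^{-2\Lambda}$. Hence $\epsilon_n=O_P((\log n)^2/\sqrt n)$ by Theorem \ref{tailTh}, and again $\epsilon_n/\delta_n^4\to0$ in probability. With probability tending to one, Proposition \ref{invProp} applies with $b=\Lambda(1-a)$. It gives $\widehat U_{k,n}(y_k)=u_k$, and therefore
$$|\widehat C_n(v)-C(v)|=\Lambda^{-1}|\widehat{\LC}_n(u)-\LC(u)|\le3\Lambda^{-1}c^{-4}\epsilon_n$$
for all $v\in[a,1)^2$.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{fourierLem}]
Write $(z_1^4+z_2^4)^{-1}=\int_0^\infty e^{-tz_1^4}e^{-tz_2^4}\,dt$. As $g_x\in L^1$, Fubini's theorem gives
$$\F g_x(\xi)=\int_0^\infty I_t(x_1,\xi_1)\,I_t(x_2,\xi_2)\,dt,\qquad I_t(a,s)=\int_a^\infty e^{isz}e^{-tz^4}\,dz.$$
Let $a\ge0$. From $(a+z)^4\ge a^4+z^4$ for $z\ge0$ and $\int_0^\infty e^{-z^4}dz=\Gamma(5/4)<1$ we get $|I_t(a,s)|\le t^{-1/4}e^{-ta^4}$. Since $e^{-tz^4}$ decreases to zero on $[a,\infty)$, an integration by parts gives $|sI_t(a,s)|\le2e^{-ta^4}$. Adding the two bounds, we obtain
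$$(1+|s|)\,|I_t(a,s)|\le(2+t^{-1/4})\,e^{-ta^4}.$$
With $q=x_1^4+x_2^4\ge|x|^4/2$, it follows that
\[
\frac{|\F g_x(\xi)|}{\rho(\xi)}\le\int_0^\infty(8+2t^{-1/2})\,e^{-tq}\,dt=\frac8q+2\sqrt{\frac\pi q}\lesssim\frac1{\eta(x)}.\qedhere
\]
\end{proof}

\end{document}
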